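# Approximate Spoiler-Proofness in Party Elections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A party is a spoiler if another party loses seats when it withdraws and its votes are redistributed. Boratyn, Słomczyński, Stolicki, and Szufa proved that perfect proportionality is the only seats-votes function without spoilers. We prove an asymptotically sharp quantitative form of their theorem.

Consider any rule that maps vote shares to seat shares and gives nothing to parties without votes. Suppose that no withdrawal, for any number of parties and any redistribution, causes losses totalling more than $\varepsilon$ among the other parties. Then in every $n$-party election, half the $L_1$ distance between seats and votes is at most $(1+O(n^{-1/2}))\,n\varepsilon/(1+n\varepsilon)$. For symmetric rules the relative error improves to $O(\log n/n)$, and both the leading term and this order of error are optimal. We also show that among symmetric rules with $k$ indivisible seats and a positive threshold, Largest Remainders minimizes the worst-case loss, which for $n$ parties is exactly $\min\{k,\lfloor (n-1)/2\rfloor\}$ seats.

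## 1 Introduction

When a party leaves an election, none of its rivals loses any votes. If one of them nevertheless loses seats, the departing party is a *spoiler*. This definition is due to Boratyn, Słomczyński, Stolicki, and Szufa [3]. Their main theorem states that the identity is the only spoiler-proof *seats-votes function*, i.e., the only symmetric, weakly monotonic, and negative-unanimous map from vote shares to seat shares that admits no spoilers.

That theorem does not say how far from proportionality a rule can be if its spoilers are merely small. Its authors leave approximate spoiler-proofness to future work, and conjecture a 1-Lipschitz relation between $L_1$ disproportionality and spoiler susceptibility. In this paper, we determine the worst-case trade-off asymptotically.

### 1.1 Contribution

We call a rule *$\varepsilon$-spoiler-proof* if the seat shares lost by other parties in a single elimination never total more than $\varepsilon$. As in [3], this covers any number of parties and any redistribution, including redistribution to parties that previously had no votes. All our rules give nothing to parties without votes. Disproportionality is half the $L_1$ distance between seats and votes.

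**First.** We prove that an $\varepsilon$-spoiler-proof rule has $n$-party disproportionality at most
$$\min\Big\{(n+2)\varepsilon,\ \frac{(n+2\sqrt n+5)\,\varepsilon}{1+n\varepsilon}\Big\}.$$
The case $\varepsilon=0$ is the theorem of [3], without its symmetry and monotonicity assumptions. For symmetric rules, we replace $2\sqrt n+5$ by $O(\log n)$.

**Second.** We construct $\varepsilon$-spoiler-proof seats-votes functions whose disproportionality reaches $(n-1)\varepsilon/(1+n\varepsilon)$, and show that the logarithmic term is necessary.

**Third.** We show that every $\varepsilon$-spoiler-proof rule satisfies the inequalities of the Jefferson–D'Hondt method up to $5\varepsilon$, regardless of the number of parties.

**Fourth.** For symmetric rules with indivisible seats and a positive threshold, we find the exact minimum of the worst-case loss. Largest Remainders attains it.

**Fifth.** We settle the worst-case version of the Lipschitz conjecture. The constant $1$ fails in both directions. The optimal constant is $n+O(1)$ in one direction, and the optimal constant independent of $n$ is $2$ in the other.

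### 1.2 Related Work

Kaminski [7] studied spoilers under proportional representation empirically. The closest work to ours is [3], which provides the model, the exact characterization, and a measure of spoiler impact that it estimates by simulation. We also borrow its device of adding a virtual party. We know of no earlier quantitative version of that characterization.

Exact characterizations of proportional division are classical. Examples include the aggregation theorems of Aczél, Ng, and Wagner [1] and the results of Ju, Miyagawa, and Sakai [6] on rules immune to transfers of claims. For ranked ballots, the analogue of spoiler-proofness is the regularity axiom studied by Pattanaik and Peleg [9]. These results concern axioms that hold exactly. One step of our proof adapts the doubling argument of Hyers [5] for approximately additive functions.

Our extremal rules build on the *pot-and-ladle formula* of Flis, Słomczyński, and Stolicki [4], which approximates Jefferson–D'Hondt elections held in many districts. We add a logarithmic term, which is the first-order term of the power laws considered by Theil [11]. For background on apportionment, see [2, 10].

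## 2 Introductory Example

One might expect small spoilers to force near-proportionality. The following rule shows why the number of parties has to enter the bound.

Give party $i$, whose vote share is $x_i$, the seat share $\max\{\mu x_i-0.02,\,0\}$, where $\mu$ makes the shares sum to one. By Theorem 4 below, no elimination causes losses totalling more than $2\%$ of the seats. Now let one party have half of the votes, and let $n-1$ rivals share the other half equally. For $2\le n\le 52$, the first party receives $0.48+0.01n$.

| number of parties | 2 | 3 | 6 | 11 | 21 | 52 |
|---|---|---|---|---|---|---|
| seat share of the first party | .50 | .51 | .54 | .59 | .69 | 1.00 |

*Table 1: A party with half of the votes facing a fragmented opposition.*

Each additional rival has a small effect, but these effects accumulate. Our main theorem shows that, asymptotically in $n$, this kind of rule has the largest worst-case disproportionality compatible with its bound on losses.

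## 3 Preliminaries

Parties are identified with natural numbers. A *profile* is a finitely supported probability vector $x$ on $\mathbb N$, and $\Delta$ is the set of profiles. For finite $P\subset\mathbb N$, the set $\Delta_P$ consists of the profiles supported in $P$. An *$n$-party profile* has at most $n$ positive coordinates. We write $x_S=\sum_{i\in S}x_i$ and $a_+=\max\{a,0\}$.

**Definition 1 (Allocation Rule).** An *allocation rule* is a map $f:\Delta\to\Delta$ satisfying *negative unanimity*: $x_i=0$ implies $f_i(x)=0$.

We write $f_S(x)=\sum_{i\in S}f_i(x)$.

**Definition 2 (Seats-Votes Function [3]).** A *seats-votes function* is an allocation rule with two further properties:

- *symmetry*: $f$ commutes with permutations of the parties;
- *weak monotonicity*: if $x_i>y_i$ and $x_j\le y_j$ for all $j\ne i$, then $f_i(x)\ge f_i(y)$.

Symmetry implies *equal treatment*: if $x_i=x_j$, then $f_i(x)=f_j(x)$.

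We measure *disproportionality* by the Loosemore–Hanby index [8],
$$d_f(x):=\tfrac12\|f(x)-x\|_1=\max_{A\subseteq\operatorname{supp}x}\big(f_A(x)-x_A\big).$$

## 4 Definition of Approximate Spoiler-Proofness

**Definition 3 (Elimination).** We write $x\to_i y$ if $y_i=0$ and $y_j\ge x_j$ for all $j\ne i$. The *loss* caused by this elimination under a rule $f$ is
$$\ell:=\sum_{j\ne i}\big(f_j(x)-f_j(y)\big)_+ .$$

These are exactly the changes of profile produced by the vote redistribution functions of [3] in seats-votes elections. If all the votes of $i$ go to a single party $j$, we say that $i$ is *merged into* $j$.

**Definition 4 ($\varepsilon$-Spoiler-Proofness).** Let $\varepsilon\ge0$. An allocation rule is *$\varepsilon$-spoiler-proof* if every elimination causes a loss of at most $\varepsilon$.

Equivalently,
$$f_S(x)\le f_S(y)+\varepsilon\qquad\text{whenever } x\to_i y \text{ and } i\notin S. \tag{4.1}$$
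In particular, if $y$ arises by merging $i$ into $j$, then taking $S=\mathbb N\setminus\{i,j\}$ gives
$$f_j(y)\le f_i(x)+f_j(x)+\varepsilon. \tag{4.2}$$

*Remark 4.1.* The *excess electoral impact* $\lambda$ of [3] is the $L_1$ distance from $f(y)$ to the set of probability vectors $p$ with $p_i=0$ and $p_j\ge f_j(x)$ for $j\ne i$. It equals $2\ell$. Indeed, each such $p$ satisfies $\|p-f(y)\|_1=2\sum_j(p_j-f_j(y))_+\ge2\ell$. Equality holds if $f_j(x)\le p_j\le\max\{f_j(x),f_j(y)\}$ for all $j\ne i$. Such a $p$ exists, since the lower bounds sum to at most $1$ and the upper bounds to at least $1$.

## 5 Approximate Spoiler-Proofness and Proportionality

Our main result bounds the seat share of every coalition, and with it the disproportionality.

**Theorem 1.** *Let $f$ be an $\varepsilon$-spoiler-proof allocation rule and let $x$ be an $n$-party profile.*

*(a) We have $d_f(x)\le(n+2)\varepsilon$.*

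*(b) With $E_n=2\sqrt n+5$, every set of parties $A$ satisfies*
$$f_A(x)\le(1+n\varepsilon)\,x_A+E_n\varepsilon, \tag{5.1}$$
*and consequently*
$$d_f(x)\le\frac{(n+E_n)\,\varepsilon}{1+n\varepsilon}. \tag{5.2}$$

*(c) If $f$ satisfies equal treatment, then (5.1) and (5.2) also hold with $E_n=11\lceil\log_2n\rceil+94$.*

The proof rests on a comparison of the seats-to-votes ratios of two coalitions. Its error depends only on the number of parties in the second coalition.

**Lemma 2.** *Let $f$ be an $\varepsilon$-spoiler-proof allocation rule, let $x\in\Delta$, and let $A,B\subseteq\operatorname{supp}x$ be disjoint and non-empty. Then, with $\gamma=(|B|+4)\varepsilon$,*
$$\frac{f_A(x)-\gamma}{x_A}\le\frac{f_B(x)+\gamma}{x_B}. \tag{5.3}$$
*If $|A|=1$, the same holds with $\gamma=(|B|+3)\varepsilon$.*

*Sketch of Proof of Theorem 1.* Part (a) is Lemma 2 applied to the overrepresented parties and the rest. For (b), we compare $A$ with batches of about $2\sqrt n$ other parties and add up the inequalities.

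For (c), we use some of the votes of $A$ to create new parties whose sizes form a geometric progression with ratio two. A small party can absorb them one after another, always merging with a party of its own size. By (4.2), its ratio $(f_j+\varepsilon)/x_j$ never increases in this process. After logarithmically many steps it is large enough for Lemma 2 to be accurate.

Full proofs of the lemma and the theorem are in Appendix A. $\square$

*Remark 5.1.* A version of (a) holds without adding any parties. If $f$ is defined and $\varepsilon$-spoiler-proof only on $\Delta_P$, where $|P|=n\ge4$, then $d_f\le(n+9)\varepsilon$ (Appendix A.4). For $|P|=3$ no such bound exists, since equal division among the parties with positive vote shares is spoiler-proof on $\Delta_P$.

Lemma 2 also gives a description that does not depend on $n$. Recall that a Jefferson–D'Hondt allocation of $k$ seats has seat shares between $\mu x_i-1/k$ and $\mu x_i$ for some multiplier $\mu$.

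**Corollary 3.** *Let $f$ be an $\varepsilon$-spoiler-proof allocation rule. For every profile $x$ there is a $\mu\ge0$ such that*
$$f_j(x)\ge\mu x_j-5\varepsilon\ \text{ for all } j,\qquad\text{and}\qquad\sum_j\big(f_j(x)-\mu x_j\big)_+\le5\varepsilon .$$
*Moreover, $f_j(x)\ge x_j-5\varepsilon$ for all $j$.*

*Proof.* Let $\mu$ be the minimum of $(f_j(x)+5\varepsilon)/x_j$ over $\operatorname{supp}x$, attained at $b$. This gives the first inequality. The set $A=\{j:f_j(x)>\mu x_j\}$ does not contain $b$. If it is non-empty, Lemma 2 with $B=\{b\}$ gives $f_A(x)-5\varepsilon\le\mu x_A$, which is the second inequality.

The last claim is trivial if $x_j\in\{0,1\}$. Otherwise, apply Lemma 2 with $B=\{j\}$ and $A=\operatorname{supp}x\setminus\{j\}$. $\square$

We now turn to the sharpness of Theorem 1.

**Rule 1 (Pot-and-Ladle Rule with a Logarithmic Term).** For $\varepsilon>0$ and $\kappa\in[0,1]$, let
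$$g_i(x):=\big(\mu x_i+\kappa\varepsilon\,x_i\ln x_i-\varepsilon\big)_+ ,$$
where $0\ln0=0$ and $\mu=\mu(x)$ is chosen so that $\sum_i g_i(x)=1$.

For $\kappa=0$ this is the rule of Section 2. When all $n$ parties obtain seats, it reads $g_i(x)=(1+n\varepsilon)x_i-\varepsilon$, which is the formula of [4] for mean district magnitude $1/(2\varepsilon)$.

**Theorem 4.** *Rule 1 is an $\varepsilon$-spoiler-proof seats-votes function. For every $n\ge2$, some $n$-party profile has*
$$d_g(x)=\frac{(n-1)\varepsilon}{1+n\varepsilon}.$$
*If $\kappa=1$ and $\varepsilon=s/n$ for a fixed $s>0$, then, as $n\to\infty$, some $n$-party profile has*
$$d_g(x)=\frac{s}{1+s}+\Big(\frac{s^2}{2(1+s)^3}+o(1)\Big)\frac{\ln n}{n}.$$

The proof is in Appendix B. Theorems 1 and 4 together give the trade-off.

**Corollary 5.** *For $n\ge2$ and $\varepsilon>0$, let $D(n,\varepsilon)$ be the supremum of $d_f(x)$ over all $\varepsilon$-spoiler-proof seats-votes functions and all $n$-party profiles. Then, uniformly in $\varepsilon$,*
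$$D(n,\varepsilon)=\Big(1+O\Big(\frac{\log n}{n}\Big)\Big)\frac{n\varepsilon}{1+n\varepsilon}.$$
*For each fixed $s>0$, we have $D(n,s/n)=\frac{s}{1+s}+\Theta\big(\frac{\log n}{n}\big)$ as $n\to\infty$.*

## 6 Worst-Case Spoiler Susceptibility

### 6.1 Indivisible Seats

A rule that awards whole seats is not the identity, so it has spoilers. We now ask how many seats they must be able to cost. In this subsection, we fix a set $P$ of $n\ge3$ parties and consider only eliminations within $\Delta_P$.

**Definition 5 ($k$-Seat Rule).** A *$k$-seat rule* is a symmetric map $f:\Delta_P\to\Delta_P$ with two properties:

- *whole seats*: for every non-empty $Q\subseteq P$, the vector $kf(x)$ is integral for $x$ in a dense subset of $\Delta_Q$;
- *positive threshold*: there is a $\theta>0$ such that $x_i<\theta$ implies $f_i(x)=0$.

The first property leaves room for averaging over ties, and $\theta$ may be arbitrarily small. With ties averaged, the definition covers the four rules compared in [3]: first-past-the-post, Jefferson–D'Hondt, Webster–Sainte-Laguë, and the following one.

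**Rule 2 (Largest Remainders).** Party $i$ first receives $\lfloor kx_i\rfloor$ seats. The remaining seats go, one each, to the parties with the largest fractional parts of $kx_i$. If there are ties, we average over all admissible outcomes.

**Theorem 6.** *Let $h=\min\{k,\lfloor(n-1)/2\rfloor\}$. Under every $k$-seat rule, some elimination causes a loss of at least $h/k$. Under Largest Remainders, no elimination causes a loss greater than $h/k$.*

The proof is in Appendix C.

*Remark 6.1.* The two divisor methods can lose about twice as much. Let $m=n-2$ and $k\ge m^2$. Give one party $k$ units of votes under Jefferson–D'Hondt, or $2k-1$ units under Webster–Sainte-Laguë. Give every other party $1-\eta$ units, with $\eta>0$ small. The first party wins all $k$ seats.

Now eliminate one small party and divide its votes equally among the other $m$ small parties. Each then has $(1-\eta)(1+1/m)$ units. This exceeds the first party's $(k-m+1)$-th quotient, which is $k/(k-m+1)$ or $(2k-1)/(2k-2m+1)$, respectively. Hence that party loses at least $n-2$ seats. By contrast, Webster–Sainte-Laguë performs best on average in the experiments of [3].

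### 6.2 The Lipschitz Conjecture

Spoiler susceptibility is defined in [3] as the expectation of the largest excess electoral impact under a distribution on profiles. Its supremum over party sets, distributions, and redistributions is the supremum $\Lambda(f)$ of $\lambda$ over all eliminations. The Lipschitz conjecture is stated informally in [3]. We consider the version in which both susceptibility and disproportionality are taken in the worst case.

**Corollary 7.** *Let $f$ be an allocation rule.*

*(a) Every $n$-party profile satisfies $\|f(x)-x\|_1\le(n+2)\Lambda(f)$. The factor cannot be made smaller than $n-1$, even for seats-votes functions.*

*(b) Every elimination within $\Delta_P$ satisfies $\lambda\le2\sup_{x\in\Delta_P}\|f(x)-x\|_1$. No smaller factor works for all $P$, even for Largest Remainders.*

*Proof.* By Remark 4.1, $f$ is $\Lambda(f)/2$-spoiler-proof. Thus (a) follows from Theorem 1(a), and from Theorem 4 with $\varepsilon\to0$.

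For (b), let $x\to_i y$ and $i\notin S$. Since $x_S\le y_S$, we have $f_S(x)-f_S(y)\le d_f(x)+d_f(y)$, which gives the bound. Now let $|P|=n\ge3$ be odd and let $k\ge n$. Under Largest Remainders, inequality (C.1) below gives $\|f(x)-x\|_1\le n/(2k)$ on $\Delta_P$, while Theorem 6 gives an elimination with $\lambda=(n-1)/k$. The ratio is at least $2(n-1)/n$. $\square$

## 7 Conclusions

The impossibility theorem of [3] is stable, and the quantity that governs its stability is $n\varepsilon$. If this product is small, every $\varepsilon$-spoiler-proof rule is nearly proportional in $n$-party elections. If it is large, disproportionality can approach one, although no single party falls more than $5\varepsilon$ below its vote share.

Several questions remain open. We have located the best constant in Theorem 1(a) only between $n-1$ and $n+2$. We do not know whether the logarithmic error term holds without equal treatment. Finally, our results concern the worst case and do not decide the Lipschitz conjecture for averages under particular probabilistic models.

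## Appendix

### A Proof of Theorem 1

#### A.1 Proof of Lemma 2

Let $Z=\operatorname{supp}x\setminus(A\cup B)$, $R=\mathbb N\setminus Z$, and $T=x_A+x_B$. All profiles in this proof agree with $x$ on $Z$, so the parties in $R$ always share the vote total $T$. For such a profile $u$ and for $S\subseteq R$, put
$$e_S(u):=f_S(u)-\frac{u_S}{T}\,f_R(u).$$
This quantity is additive in $S$ and lies in $[-1,1]$. Also, $e_R(u)=0$, and $e_j(u)=0$ whenever $u_j=0$. Inequality (5.3) is equivalent to $e_A(x)\le\gamma$.

With $\alpha=u_S/T\in[0,1]$, we have $e_S(u)=(1-\alpha)f_S(u)+\alpha f_{S\cup Z}(u)-\alpha$. Applying (4.1) to $S$ and to $S\cup Z$ therefore yields
$$e_S(u)\le e_S(v)+\varepsilon\qquad\text{if } u\to_i v,\quad i\in R\setminus S,\quad u_S=v_S. \tag{A.1}$$

**Step 1: two parties.** For distinct $i,p\in R$ and $a\in[0,T]$, let $[i,p;a]$ be the profile in which $i$ has $a$ and $p$ has $T-a$. Put $\psi_{ip}(a)=e_i([i,p;a])$, and let $M\le1$ be the supremum of $|\psi_{ip}(a)|$ over all $i,p,a$. We claim that $M\le4\varepsilon$.

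Since $\psi_{ip}(a)=-\psi_{pi}(T-a)$, the supremum may be restricted to $a\le T/2$. Fix such $i,p,a$, and choose two further parties $j,q\in R$. We have $[i,p;a]\to_i[j,p;a]$ and $[j,p;a]\to_j[i,p;a]$. Hence (A.1) with $S=\{p\}$ gives
$$|\psi_{ip}(a)-\psi_{jp}(a)|\le\varepsilon. \tag{A.2}$$

Let $u$ give the shares $a,a,T-2a$ to $i,j,p$, respectively. Then
$$u\to_j[i,p;a],\qquad u\to_i[j,p;a],\qquad u\to_j[p,i;T-2a].$$
Apply (A.1) to these eliminations with $S=\{i\},\{j\},\{p\}$, respectively, and add. Using (A.2), we obtain
$$0\le\psi_{ip}(a)+\psi_{jp}(a)+\psi_{pi}(T-2a)+3\varepsilon\le2\psi_{ip}(a)+M+4\varepsilon .$$

Next, let $v$ give the shares $a,a,T-2a$ to $i,j,q$, respectively. It arises by eliminating $p$ from each of $[i,p;a]$, $[j,p;a]$, and $[q,p;T-2a]$. Applying (A.1) with $S=\{i\},\{j\},\{q\}$ and adding gives
$$\psi_{ip}(a)+\psi_{jp}(a)+\psi_{qp}(T-2a)\le3\varepsilon .$$
By (A.2), it follows that $2\psi_{ip}(a)\le M+4\varepsilon$.

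Thus $2|\psi_{ip}(a)|\le M+4\varepsilon$. Taking the supremum proves the claim.

**Step 2: coalitions.** Fix $b\in B$, and merge the other members of $B$ into $b$ one at a time. By (A.1), the resulting profile $y$ satisfies
$$e_A(x)\le e_A(y)+(|B|-1)\varepsilon.$$
If $|A|=1$, then $e_A(y)\le M\le4\varepsilon$. In general, choose $p\in R\setminus(A\cup\{b\})$. Since $[b,p;x_B]\to_p y$, inequality (A.1) gives
$$e_A(y)=-e_b(y)\le-\psi_{bp}(x_B)+\varepsilon\le5\varepsilon .$$
Both assertions follow. $\square$

#### A.2 Proof of Parts (a) and (b)

We use (5.3) in the form
$$x_Bf_A(x)-x_Af_B(x)\le\gamma\,(x_A+x_B). \tag{A.3}$$

For (a), we may assume that $A=\{i:f_i(x)>x_i\}$ is non-empty. Then $B=\operatorname{supp}x\setminus A$ is non-empty too, and (A.3) reads $d_f(x)\le\gamma$. If $|A|=1$, we may take $\gamma=(|B|+3)\varepsilon$ with $|B|\le n-1$. Otherwise, $\gamma=(|B|+4)\varepsilon$ with $|B|\le n-2$. In both cases $\gamma\le(n+2)\varepsilon$.

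For (5.1), we may assume that $A\subseteq\operatorname{supp}x$ and that $t:=x_A\in(0,1)$. Let $r=\lceil2\sqrt n\rceil$. Partition $\operatorname{supp}x\setminus A$ into $m\le\lceil n/r\rceil$ non-empty sets $B$ of size at most $r$, and sum (A.3) over them. The left-hand sides add up to $(1-t)f_A(x)-t(1-f_A(x))=f_A(x)-t$. Hence
$$f_A(x)-t\le\varepsilon\sum_B(|B|+4)(t+x_B)\le\varepsilon\big(nt+4mt+(r+4)(1-t)\big).$$
Both $4m$ and $r+4$ are at most $2\sqrt n+5$, so (5.1) follows.

Finally, (5.1) implies (5.2) for any value of $E_n$. Choose $A$ with $f_A(x)-x_A=d:=d_f(x)$. Then $x_A\le1-d$, so $d\le n\varepsilon(1-d)+E_n\varepsilon$. $\square$

#### A.3 Proof of Part (c)

It suffices to prove (5.1), again for $A\subseteq\operatorname{supp}x$ with $t:=x_A\in(0,1)$. Put
$$B=\operatorname{supp}x\setminus A,\qquad\tau=t/8,\qquad K=\lceil1/\tau\rceil,\qquad L=\lceil\log_2n\rceil,$$
and choose distinct parties $w,w',r\notin\operatorname{supp}x$.

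**Step 1: replacing the coalition.** Let $x^0$ and $x^1$ agree with $x$ on $B$. In $x^0$, party $w$ has $t$. In $x^1$, parties $w$ and $w'$ have $t/2=4\tau$ each.

Since $x^0\to_w x$, inequality (4.1) with $S=B$ gives $f_A(x)\le f_w(x^0)+\varepsilon$. By (4.2) and equal treatment, $f_w(x^0)\le2f_w(x^1)+\varepsilon$.

**Step 2: rounding.** Call $j\in B$ *small* if $x_j\le\tau$. Round the vote share of each small party up to the nearest element of the grid
$$\{\tau\,2^{-c/K-m}:\ c=0,\dots,K-1,\ \ m=0,\dots,L\}.$$
The least element of the grid is at most $\tau/n$, and consecutive elements have ratio $2^{1/K}\le1+1/K\le1+\tau$. So party $j$ gains at most $\tau/n+\tau x_j$, and the total gain is at most $2\tau$.

Eliminate $w'$ from $x^1$, use its votes for this rounding, and give what remains to $r$. The resulting profile $z$ has $z_w=4\tau$ and $z_r\ge2\tau$. By (4.1) and Step 1,
$$f_A(x)\le2f_w(z)+4\varepsilon. \tag{A.4}$$
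Let $B_c$ be the set of small parties whose rounded share has index $c$, and define
$$\nu:=\frac{f_w(z)-(L+18)\varepsilon}{4\tau}.$$

**Step 3: repeated doubling.** Fix $c$, and let $a=\tau2^{-c/K}\in(\tau/2,\tau]$. Eliminate $r$ from $z$, giving the shares $a,a/2,\dots,a/2^L$ to $L+1$ new parties and the remainder to one more new party. This is possible because these $L+1$ shares total less than $2\tau$. Call the result $z^c$.

We can return from $z^c$ to $z$ by merging the $L+2$ new parties into $r$ one at a time. Thus (4.1) gives
$$f_{B_c}(z^c)\le f_{B_c}(z)+(L+2)\varepsilon. \tag{A.5}$$

Fix $j\in B_c$, with $z_j=a/2^m$. Starting from $z^c$, merge into $j$ the new parties with shares $a/2^m,a/2^{m-1},\dots,a$, in this order. Each merger joins two parties with equal vote shares. By (4.2) and equal treatment, it at most doubles $f_j+\varepsilon$, while it exactly doubles the vote share of $j$. The final profile $u$ therefore satisfies
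$$u_j=2a>\tau,\qquad\frac{f_j(u)+\varepsilon}{u_j}\le\frac{f_j(z^c)+\varepsilon}{z_j}.$$

The profile $u$ arises from $z$ by at most $L+2$ eliminations, so $f_w(u)\ge f_w(z)-(L+2)\varepsilon$. Lemma 2, applied to $\{w\}$ and $\{j\}$ in $u$, now yields
$$\frac{f_w(z)-(L+6)\varepsilon}{4\tau}\le\frac{f_w(u)-4\varepsilon}{4\tau}\le\frac{f_j(u)+4\varepsilon}{u_j}\le\frac{f_j(z^c)+\varepsilon}{z_j}+\frac{3\varepsilon}{\tau}.$$
Hence $\nu z_j\le f_j(z^c)+\varepsilon$. Summing over $j\in B_c$ and using (A.5), we obtain
$$\nu\,z_{B_c}\le f_{B_c}(z)+(|B_c|+L+2)\varepsilon. \tag{A.6}$$

**Step 4: summation.** Every party in $\operatorname{supp}z$ outside the sets $B_c$ has a vote share above $\tau$, so there are at most $K$ such parties. Each satisfies $\nu z_j\le f_j(z)+4\varepsilon$. For $j=w$ this is immediate, and otherwise it follows from Lemma 2 applied to $\{w\}$ and $\{j\}$ in $z$.

Adding these inequalities to (A.6) for all $c$ gives
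$$\nu\le1+n\varepsilon+K(L+6)\varepsilon.$$
Since $tK\le8+t\le9$, inequality (A.4) yields
$$f_A(x)\le t\nu+(2L+40)\varepsilon\le(1+n\varepsilon)\,t+(11L+94)\varepsilon.\qquad\square$$

#### A.4 Proof of the Bound in Remark 5.1

Repeat the proof of Lemma 2 with $B=\operatorname{supp}x\setminus A$, $Z=\emptyset$, and $R=P$. Step 1 needs only four parties. Step 2 needs a party outside $A\cup\{b\}$, which exists if $|A|\le n-2$. Hence $f_A(x)-x_A\le(n-|A|+4)\varepsilon$ for every $A\subseteq\operatorname{supp}x$ with $|A|\le n-2$, the cases $x_A\in\{0,1\}$ being trivial.

If $|A|=n-1$, split $A$ into two non-empty parts and add their bounds to obtain $(n+9)\varepsilon$. If $|A|=n$, then $f_A(x)-x_A=0$. $\square$

### B Proof of Theorem 4

Let $\varphi_\mu(a)=\mu a+\kappa\varepsilon a\ln a-\varepsilon$ for $a\in[0,1]$, so that $g_i(x)=\varphi_{\mu(x)}(x_i)_+$. The function $\varphi_\mu$ is convex. Its positive part is convex, non-negative, and zero at $0$, and so it is non-decreasing in $a$. It is also non-decreasing in $\mu$.

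**Axioms.** The sum $\sum_i\varphi_\mu(x_i)_+$ is continuous in $\mu$, vanishes at $\mu=0$, tends to infinity, and is strictly increasing wherever it is positive. Thus $\mu(x)$ exists and is unique. Symmetry and negative unanimity are clear.

Suppose that $x_i>y_i$ and $x_j\le y_j$ for $j\ne i$. If $\mu(x)\ge\mu(y)$, then $g_i(x)\ge g_i(y)$ directly. Otherwise $g_j(x)\le g_j(y)$ for all $j\ne i$, with the same conclusion. So $g$ is weakly monotonic.

**The bound on losses.** Let $x\to_i y$ cause a loss $\ell>0$, and write $\mu=\mu(x)$ and $\tilde\mu=\mu(y)$. Then $\tilde\mu<\mu$, as otherwise no party other than $i$ would lose. Each losing party $j\ne i$ has $g_j(x)=\varphi_\mu(x_j)$ and $g_j(y)\ge\varphi_{\tilde\mu}(x_j)$, so it loses at most $(\mu-\tilde\mu)x_j$. Therefore
$$\ell\le\mu-\tilde\mu. \tag{B.1}$$

Let $W=\{j:g_j(y)>g_j(x)\}$ and $\delta=y_W-x_W\in[0,x_i]$. The total gain of the parties in $W$ is $\ell+g_i(x)$. For $j\in W$, we have $g_j(y)=\varphi_\mu(y_j)-(\mu-\tilde\mu)y_j$ and $g_j(x)\ge\varphi_\mu(x_j)$. By (B.1) and convexity,
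$$\ell\,(1+y_W)+g_i(x)\le\sum_{j\in W}\big(\varphi_\mu(y_j)-\varphi_\mu(x_j)\big)\le\delta\,\varphi_\mu'(y_W).$$
The left-hand side is positive, so $\delta>0$. Moreover, $g_i(x)\ge\varphi_\mu(\delta)$, because $\delta\le x_i$. Using $1+\ln v\le v$, we obtain
$$\ell\,(1+y_W)\le\delta\varphi'_\mu(y_W)-\varphi_\mu(\delta)=\varepsilon+\kappa\varepsilon\delta\Big(1+\ln\frac{y_W}{\delta}\Big)\le\varepsilon\,(1+y_W).$$
Hence $\ell\le\varepsilon$.

**Disproportionality.** For $\rho\ge1$, let $\sigma=\rho+n-1$, and consider the $n$-party profile $x=(\rho,1,\dots,1)/\sigma$. For $\mu_0=\varepsilon\sigma+\kappa\varepsilon\ln\sigma$, we have
$$\varphi_{\mu_0}(1/\sigma)=0,\qquad\varphi_{\mu_0}(\rho/\sigma)=\varepsilon\Big(\rho-1+\kappa\frac\rho\sigma\ln\rho\Big).$$
Suppose that
$$\rho+\kappa\frac{\rho}{\sigma}\ln\rho\ge1+\frac1\varepsilon. \tag{B.2}$$
Then $\mu(x)\le\mu_0$, so the first party takes all the seats and $d_g(x)=(n-1)/\sigma$.

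The choice $\rho=1+1/\varepsilon$ satisfies (B.2) and gives the first formula. For $\kappa=1$ and $\varepsilon=s/n$, take
$$\rho=\frac ns-\frac{\ln n}{2(1+s)}.$$
As $n\to\infty$, we have $\rho/\sigma\to1/(1+s)$ and $\ln\rho/\ln n\to1$, so (B.2) holds for large $n$. Then
$$d_g(x)=\frac{n-1}{\frac{1+s}{s}\,n-1-\frac{\ln n}{2(1+s)}}=\frac s{1+s}+\Big(\frac{s^2}{2(1+s)^3}+o(1)\Big)\frac{\ln n}n.\qquad\square$$

### C Proof of Theorem 6

**Lower bound.** Let $m=2h-1$. Since $m+2\le n$, we can choose a set $G\subset P$ of $m$ parties and two further parties $b,i\in P$. Choose an integer $N\ge3$ with $4/N<\theta$, and put $\delta=1/(mN)$. Consider the following profiles.

| profile | each party in $G$ | party $b$ | party $i$ |
|---|---|---|---|
| $\bar y^r$, for $1\le r\le N-1$ | $r\delta$ | $1-r/N$ | $0$ |
| $\bar x^r$, for $1\le r\le N-2$ | $(r-1)\delta$ | $1-(r+2)/N$ | $3/N$ |

Choose $y^r\in\Delta_{G\cup\{b\}}$ and $x^r\in\Delta_{G\cup\{b,i\}}$ at which whole seats are allocated, and which differ from $\bar y^r$ and $\bar x^r$ by less than $\delta/2$ in each coordinate.

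On $G\cup\{b\}$, each coordinate of $\bar y^r$ and of $\bar y^{r+1}$ exceeds that of $\bar x^r$ by at least $\delta$. Hence $x^r\to_i y^r$ and $x^r\to_i y^{r+1}$. Both relations remain true after any permutation of the $G$-coordinates of $y^r$ or $y^{r+1}$. Party $i$ has no seats at $x^r$, since $x^r_i<\theta$.

Call one of the chosen profiles *high* if $G$ holds at least $h$ seats there, and *low* otherwise. By the threshold, $G$ has no seats at $y^1$ and all $k$ seats at $y^{N-1}$. So the sequence
$$y^1,\ x^1,\ y^2,\ \dots,\ x^{N-2},\ y^{N-1}$$
contains adjacent profiles $x\to_i y$ of which one is high and the other low.

At the low profile, at least $m-(h-1)=h$ members of $G$ have no seats. At the high profile, the $h$ members of $G$ with the most seats hold at least $h$ seats together. By symmetry, we can permute the $G$-coordinates of $y$ so that a single set $H\subseteq G$ has no seats at the low profile and at least $h$ seats at the high one.

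If $x$ is high, then $H$ loses at least $h$ seats. If $y$ is high, then $H$ gains at least $h$ seats. As $i$ had none, parties other than $i$ then lose at least $h$ seats.

**Upper bound.** Let $a$ be a vector of seat numbers admissible under Largest Remainders at $x\in\Delta_P$, and let $e_j=a_j-kx_j$. Then $\sum_{j\in P}e_j=0$.

Moreover, $e_j-e_p\le1$ for all $j,p\in P$. This is clear unless $j$ receives an additional seat and $p$ does not. In that case, it holds because the remainder of $j$ is at least that of $p$. Consequently, every $S\subseteq P$ of size $s$ satisfies
$$|e_S|=\frac1n\Big|\sum_{j\in S}\sum_{p\in P\setminus S}(e_j-e_p)\Big|\le s-\frac{s^2}{n}. \tag{C.1}$$

Let $x\to_i y$, let $a'$ be admissible at $y$, and let $e'_j=a'_j-ky_j$. Since $a'_i=0$, inequality (C.1) holds for $e'$ on $P\setminus\{i\}$, with $n-1$ in place of $n$.

Let $S=\{j\ne i:a'_j<a_j\}$ and $s=|S|$. Each member of $S$ loses exactly one seat, because $a_j\le\lfloor kx_j\rfloor+1\le\lfloor ky_j\rfloor+1\le a'_j+1$. If $s\ge1$, then $x_S\le y_S$ gives
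$$s=a_S-a'_S\le e_S-e'_S\le2s-\frac{s^2}{n}-\frac{s^2}{n-1}<2s-\frac{2s^2}{n}.$$
Thus $s<n/2$. As also $s\le k$, we have $s\le h$.

It follows that $a_U-a'_U\le h$ for every $U\subseteq P\setminus\{i\}$ and all admissible $a$ and $a'$. Averaging over ties preserves this inequality, so the loss is at most $h/k$. $\square$

## References

[1] J. Aczél, C. T. Ng, and C. Wagner. Aggregation theorems for allocation problems. *SIAM Journal on Algebraic and Discrete Methods*, 5(1), 1984.

[2] M. L. Balinski and H. P. Young. *Fair Representation: Meeting the Ideal of One Man, One Vote*. 2nd edition, Brookings Institution Press, 2001.

[3] D. Boratyn, W. Słomczyński, D. Stolicki, and S. Szufa. Spoiler susceptibility in party elections. arXiv:2202.05115.

[4] J. Flis, W. Słomczyński, and D. Stolicki. Pot and ladle: a formula for estimating the distribution of seats under the Jefferson–D'Hondt method. *Public Choice*, 182, 2020. See also arXiv:1805.08291.

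[5] D. H. Hyers. On the stability of the linear functional equation. *Proceedings of the National Academy of Sciences*, 27:222–224, 1941.

[6] B.-G. Ju, E. Miyagawa, and T. Sakai. Non-manipulable division rules in claim problems and generalizations. *Journal of Economic Theory*, 132, 2007.

[7] M. M. Kaminski. Spoiler effects in proportional representation systems: evidence from eight Polish parliamentary elections, 1991–2015. *Public Choice*, 176, 2018.

[8] J. Loosemore and V. J. Hanby. The theoretical limits of maximum distortion: some analytic expressions for electoral systems. *British Journal of Political Science*, 1(4), 1971.

[9] P. K. Pattanaik and B. Peleg. Distribution of power under stochastic social choice rules. *Econometrica*, 54(4), 1986.

[10] F. Pukelsheim. *Proportional Representation: Apportionment Methods and Their Applications*. 2nd edition, Springer, 2017.

[11] H. Theil. The desired political entropy. *American Political Science Review*, 63(2), 1969.
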